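# Worst-Case Optimal Content Serving in Engagement Games: The Exponent Is the Number of Producers

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system's serving rule affects both what users see and what producers create. We ask which rule is best in the engagement game of Acharya et al. (2025), where $n$ producers choose nonnegative content vectors under a common $\ell_1$ budget. We show that serving content with probability proportional to the $n$-th power of its score guarantees, at every coarse correlated equilibrium, an $n/(n+q-1)$ fraction of the welfare of the best $q$-item catalog. This holds for all $q$ at once, and no rule that respects the order of scores has a better guarantee for any $q$. Among proportional rules with analytic weights, the $n$-th power is the only optimal rule for each $q\ge2$. In the same class, the rules that never lose to round-robin are exactly the powers with exponent at most $n$. We also compute the exact guarantees of the linear, greedy and softmax rules. Finally, we show that dividing the softmax temperature by $1+\delta$ can divide equilibrium welfare by $(1+o(1))/(e\delta\ln(1/\delta))$ as $\delta\to0$, and that this is the worst case over all games and temperatures.

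## 1 Introduction

Producers on online platforms adapt their content to the rule that serves it. Acharya et al. (2025) model this as an *engagement game*, in which a producer earns exactly the utility that users derive from its content. Their experiments compare round-robin, linear-proportional and softmax serving. Round-robin performs worst, the linear rule is competitive, and softmax improves as its temperature falls. They therefore recommend low temperatures.

The round-robin, linear and greedy rules of their paper belong to one family. They serve in proportion to the $r$-th power of the score, for $r=0$, $1$ and $\infty$. We ask: *once producers respond, is greedier serving always better, and if not, which exponent is best?* In the worst case over user populations, the best exponent is the number of producers.

**Summary of contributions**

- In Section 2, we recall the model and define a scale of benchmarks that includes round-robin and the first best.
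- In Section 3, we prove that the $n$-th power rule has the best worst-case guarantee of any order-respecting rule against every benchmark. It is the only proportional rule with analytic weights that does so.
- In Section 4, we find the exact guarantees of all power rules, greedy serving and softmax. We also determine which analytic proportional rules never lose to round-robin. Softmax at low temperature can lose almost half of the round-robin welfare at its unique Nash equilibrium.
- In Section 5, we give sharp asymptotics for the worst-case loss from a small decrease in temperature. The loss is unbounded when the size of the game and the base temperature are unrestricted.

### 1.1 Related work

**Exposure games** Ben Basat et al. (2017) show that randomized ranking can benefit users when authors are strategic. Hron et al. (2023) study how the softmax temperature shapes equilibria. Ben-Porat and Tennenholtz (2018) obtain a price of anarchy of $2-1/n$ for their Shapley mediator. That bound concerns the producers' total exposure, and the same mediator has an unbounded price of anarchy for user utility.

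**Engagement games** The closest guarantee is due to Yao et al. (2023a). They bound the price of anarchy of top-$K$ recommendation by $2$, which matches the bound of Vetta (2002) for valid utility games. Their case $K=1$ is greedy serving, so our greedy bound at $q=n$ is theirs. For larger $K$ they obtain better bounds, but their utilities include the user's Gumbel noise, so these bounds do not apply to softmax serving here. We improve $2$ to the optimal $2-1/n$ with a continuous rule that, unlike greedy, never loses to round-robin.

Immorlica et al. (2024) show that engagement-based serving can lose to random serving because of clickbait. In our examples, engagement and user utility coincide. Yao et al. (2024) prove that lower temperatures raise user satisfaction in a single-user model of production volume.

**Mechanism design** Yao et al. (2023b) redesign producers' rewards, whereas we change only the serving probabilities. The population in our Theorem 3.1(ii) is a version of their trend-versus-niche example. Power rules are the contest functions of Tullock (1980), axiomatized by Skaperdas (1996). Constant elasticity plays a similar distinguished role in monopolistic competition (Dhingra and Morrow, 2019). Our upper bounds are smoothness arguments in the sense of Roughgarden (2015).

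## 2 Our model

**Producers and users** There are $n\ge2$ producers. Producer $i$ chooses $s_i$ in $\mathcal S=\{s\in\mathbb R^d_{\ge0}:\|s\|_1\le1\}$. A *population* is a finite list of users $c_1,\dots,c_K\in\mathcal S$, not all zero, in any dimension $d$. The *score* of producer $i$ for user $k$ is $c_k^\top s_i$. We write $e_f$ for the standard basis vectors.

**Content-serving rules** A rule is a measurable map from a user's scores $x\in[0,1]^n$ to a probability vector $p(x)$. It is *order-respecting* if $x_i\le x_j$ implies $p_i(x)\le p_j(x)$. A *proportional rule* has the form
$$p_i(x)=\frac{w(x_i)}{\sum_jw(x_j)},$$
where the weight $w\ge0$ is continuous and nondecreasing on $[0,1]$, and positive and continuously differentiable on $(0,1)$. If all weights vanish, we serve uniformly, which affects no utility. The rule is *analytic* if $w$ is real-analytic on $(0,1)$. We consider:

1. the *$r$-th power rule* $w(x)=x^r$, which for $r=1$ is the linear-proportional rule;
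2. the *softmax rule* $w(x)=e^{x/\tau}$, with temperature $\tau>0$;
3. *round-robin*, which averaged over a cycle is $w\equiv1$, the case $r=0$;
4. the *greedy rule*, which serves a highest score and breaks ties uniformly.

**Utilities and equilibria** Producer $i$ has utility
$$u_i(s)=\sum_kp_i(c_k^\top s_1,\dots,c_k^\top s_n)\,c_k^\top s_i .$$
A *coarse correlated equilibrium* (CCE) is a random profile with $\mathbb E\,u_i(s)\ge\mathbb E\,u_i(z,s_{-i})$ for all $i$ and all $z\in\mathcal S$. A *Nash equilibrium* (NE), pure or mixed, is a CCE with independent strategies. The *welfare* $W=\mathbb E\sum_iu_i(s)$ is both the total producer utility and the total user utility.

**Remark 2.1.** Proportional rules have continuous utilities on compact strategy sets. Hence an NE exists (Glicksberg, 1952), and every point in the support of an NE strategy is a best response.

**Benchmarks** For an integer $q\ge1$, let
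$$\mathrm{OPT}_q=\max_{z_1,\dots,z_q\in\mathcal S}\sum_k\max_jc_k^\top z_j .$$
This is the welfare when a planner chooses $q$ items and each user sees her favorite. By convexity and monotonicity, the maximum is attained at basis vectors. Three cases are of particular interest:

- $\mathrm{OPT}_1=\|\sum_kc_k\|_\infty$ is the welfare of every equilibrium under round-robin.
- $\mathrm{OPT}_n$ is the first best with $n$ producers.
- $\mathrm{OPT}_d=\sum_k\|c_k\|_\infty$ gives every user her ideal content.

For fixed $n$, the *price* $P_q$ of a rule is the supremum of $\mathrm{OPT}_q/W$ over all populations and all their CCEs.

## 3 An Optimal Serving Rule

**Theorem 3.1.** *Fix $n\ge2$.*

*(i) Under the $n$-th power rule, every CCE satisfies*
$$W\ge\frac n{n+q-1}\,\mathrm{OPT}_q\qquad\text{for all }q\ge1 .$$

*(ii) For every $q\ge1$ and $\varepsilon>0$, there is a population on which every order-respecting rule has a unique NE, and this NE has $W\le\big(\frac n{n+q-1}+\varepsilon\big)\mathrm{OPT}_q$.*

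*(iii) If a proportional rule has $P_q\le(n+q-1)/n$ for some $q\ge2$, then $w(x)=Cx^n$ on $(0,\frac12)$ for a constant $C$. If the rule is analytic, it is the $n$-th power rule.*

For example, Acharya et al. run experiments with $n=100$ and $d=15$. At that size, part (i) guarantees more than $87\%$ of the welfare of giving every user her ideal content, on any population. The rule needs no knowledge of the population. By part (ii), the worst case would not improve if the platform knew the population and could also select the NE.

Informally, $n$ is the exponent at which a tied producer who slightly raises a user's score earns exactly that increase. A smaller exponent under-rewards improvements. A larger one over-penalizes falling slightly behind, which deters producers from moving toward unserved users.

### 3.1 Proof of Theorem 3.1

**Preliminary properties** Let $F_m(y)$ be what a producer earns from one user when its score is $y$ and all other scores equal $m$. For a proportional rule,
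$$F_m(y)=\frac{y\,w(y)}{w(y)+(n-1)w(m)},\qquad F_m(0)=0 .$$

**Claim 3.2 (Deviations).** *Consider a CCE under softmax or under a power rule with $r>0$. Define the random variable $m_k$ by $w(m_k)=\frac1n\sum_iw(c_k^\top s_i)$. Then*
$$\mathbb E\sum_km_k\le W\qquad\text{and}\qquad\mathbb E\sum_kF_{m_k}(c_k^\top z)\le\frac Wn\quad\text{for all }z\in\mathcal S .$$

*Proof.* Fix a user with scores $x$. Under a power rule, the power mean inequality gives $\sum_ix_i^{r+1}\ge nm^{r+1}=m\sum_ix_i^r$, so her utility is at least $m$. Under softmax her utility is $m+\tau(\ln n+\sum_ip_i\ln p_i)\ge m$. This proves the first inequality.

If producer $i$ deviates to a score $y>0$, it earns $yw(y)/(w(y)+Z_i)$, where $Z_i=\sum_{j\ne i}w(x_j)$. This expression is convex in $Z_i$, and the $Z_i$ have average $(n-1)w(m)$. Its average over $i$ is therefore at least $F_m(y)$. Sum over users and average the $n$ equilibrium conditions for the deviation $z$. ∎

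Let $y_k$ be user $k$'s best score in an optimal catalog of $q$ basis vectors. We sum Claim 3.2 over the catalog and keep only each user's best item. This gives
$$\mathbb E\sum_kF_{m_k}(y_k)\le\frac qnW,\qquad\sum_ky_k=\mathrm{OPT}_q.\tag{1}$$

**Claim 3.3 (Inefficient equilibria).** *Consider a proportional rule or the greedy rule. Let $a,y>0$ with $a+y\le1$. Let $G\ge F_a$ be convex on $[0,\max(a,y)]$, with $G(0)=0$, $G(a)=a/n$ and $G(y)\le qa/n$. Let $\theta>0$ satisfy $F_0(x)\le\theta x$ for all small $x$; the choice $\theta=1$ always works. Then*
$$P_q\ge\frac{y+b}a,\qquad\text{where }b=\frac{qa/n-G(y)}\theta .$$

*Proof.* Use features $0,1,\dots,q$. For each $j\ge1$, create one user $ae_0+ye_j$ and $N$ users $(b/N)e_j$, with $N$ large. If all producers play $e_0$, each earns $qa/n$. A deviation to $s$ earns at most
$$\sum_{j=1}^q\Big[G\big(a\,s(0)+y\,s(j)\big)+\theta b\,s(j)\Big].$$
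This bound is convex in $s$. It equals $0$ at the origin and $qa/n$ at every basis vector, so the profile is an NE. Its welfare is $qa$, while $\mathrm{OPT}_q\ge q(y+b)$. ∎

**Proof of (i)** The AM–GM inequality gives $y^n+(n-1)m^n\ge nym^{n-1}$. Hence, for $y,m>0$,
$$y-F_m(y)=\frac{(n-1)\,y\,m^n}{y^n+(n-1)m^n}\le\frac{n-1}n\,m .$$
The resulting bound also holds if $y=0$ or $m=0$. By (1) and Claim 3.2, $\mathrm{OPT}_q\le\frac qnW+\frac{n-1}nW$.

**Proof of (ii)** Take $M=nN+1$ users equal to $e_1$, and $N$ users equal to each of $e_2,\dots,e_q$. Put $t_i=1-s_i(1)$.

An order-respecting rule gives a highest score probability at least $1/n$, and a lowest score probability at most $1/n$. So playing $e_1$ always earns at least $M/n$. A producer whose $t_i$ is weakly largest earns at most
$$M(1-t_i)/n+Nt_i=(M-t_i)/n .$$
Thus it is an NE for everyone to play $e_1$.

In any NE, let $T$ be the largest point in the supports of the $t_i$, and suppose $T>0$. If some $t_i$ has an atom at $T$, then conditional on that atom, producer $i$ earns at most $(M-T)/n$. Otherwise, choose $i$ with $T$ in its support and condition on $t_i>T-\eta$. As $\eta\to0$, the probability that another $t_j$ exceeds $T-\eta$ tends to zero, so producer $i$ earns at most $(M-T)/n+o(1)$. In both cases, switching to $e_1$ is profitable, a contradiction.

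The NE is therefore unique. It has $W/\mathrm{OPT}_q=M/(M+(q-1)N)$, which tends to $n/(n+q-1)$ as $N\to\infty$.

**Proof of (iii)** For $a\in(0,\frac12)$, define
$$\sigma(a)=F_a'(a)=\frac1n+\frac{n-1}{n^2}\cdot\frac{a\,w'(a)}{w(a)}.\tag{2}$$
Suppose $\sigma(a)\ne1$, and choose $\lambda$ strictly between $\sigma(a)$ and $1$. Then $\lambda>1/n$. Choose $y$ close to $a$, with $y>a$ if $\lambda<1$ and $y<a$ if $\lambda>1$.

Between $a$ and $y$, set $G(x)=a/n+\lambda(x-a)$. This is at least $F_a(x)$ when $y$ is close enough to $a$. On $[0,\min(a,y)]$, extend $G$ by the segment to the origin. Since $F_a(x)/x$ is nondecreasing, $G\ge F_a$ there too. The segment has slope at most $1/n<\lambda$, so $G$ is convex. Since $q\ge2$, we also have $G(y)\le qa/n$.

Claim 3.3 with $\theta=1$ now gives
$$P_q\ge\frac{n+q-1}n+\frac{(1-\lambda)(y-a)}a>\frac{n+q-1}n .$$
An optimal rule therefore has $\sigma\equiv1$ on $(0,\frac12)$. By (2), $aw'(a)=nw(a)$ there, so $w(a)=Ca^n$. ∎

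**Remark 3.4.** Part (i) uses only deviations to basis vectors. It therefore also covers any profile returned by the best-response heuristic of Acharya et al., run with the $n$-th power rule.

## 4 Exact Guarantees for Other Serving Rules

**Theorem 4.1.** *Fix $n\ge2$ and $q\ge1$.*

*(i) For $r>0$, let $\phi(t)=t^{r+1}/(t^r+n-1)$. The $r$-th power rule has*
$$P_q=\max\{\,t-\phi(t)+q/n\ :\ t\ge0,\ \phi(t)\le q/n\,\}.$$
*In particular, the linear rule has $P_q=\big(q+\sqrt{q^2+4qn(n-1)}\big)/(2n)$.*

*(ii) The greedy rule has $P_q=1+q/n$.*

*(iii) The softmax rule has $P_q=q+\ell_n(\tau)$, where*
$$\ell_n(\tau)=\max_{0\le z\le1}\ \frac{1-z}{1+z}\left(1-\frac n{1+(n-1)e^{z/\tau}}\right).$$

The proof is in Appendix A.1.

**Interpretation of the guarantees** The table lists the prices against two benchmarks. Smaller is better.

| Rule | Against round-robin ($P_1$) | Against the first best ($P_n$) |
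|---|---|---|
| $n$-th power | $1$ | $2-1/n$ |
| Greedy | $1+1/n$ | $2$ |
| Linear | $1$ | $(1+\sqrt{4n-3})/2$ |
| Softmax | $1+\ell_n(\tau)$ | $n+\ell_n(\tau)$ |

As $\tau$ decreases from $\infty$ to $0$, the quantity $\ell_n(\tau)$ increases strictly from $0$ to $1$. So the worst case of softmax gets worse at lower temperatures. It does not approach the greedy value, because at any fixed temperature, users with small scores are served almost uniformly.

We next determine when personalization can do worse than round-robin.

**Theorem 4.2.** *Fix $n\ge2$.*

*(i) Under the $r$-th power rule with $0\le r\le n$, every CCE has $W\ge\mathrm{OPT}_1$.*

*(ii) For every other analytic proportional rule, there is a population with $d=2$ that has a unique NE, and this NE has $W<\mathrm{OPT}_1$.*

*(iii) For softmax, the ratio $\mathrm{OPT}_1/W$ in (ii) can be made arbitrarily close to $1+\ell_n(\tau)$.*

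The proof is in Appendix A.2. The idea is that near a tie, producers weight a user with score $a$ by $\sigma(a)$. Only power rules make this weight the same for all users.

## 5 Lowering the Temperature

For fixed content, a lower temperature never hurts any user. We now compare equilibria of the same population at two temperatures.

For $\delta>0$, let $W_{\rm hot}$ be the welfare of a CCE at temperature $(1+\delta)\tau$, and $W_{\rm cold}$ that of a CCE at temperature $\tau$. Let $C(\delta)$ be the supremum of $W_{\rm hot}/W_{\rm cold}$ over all $n$, all $\tau$, all populations and all such pairs.

**Theorem 5.1.** *For every $\delta>0$, $C(\delta)\le2+1/\delta$. As $\delta\to0$,*
$$C(\delta)=\frac{1+o(1)}{e\,\delta\ln(1/\delta)} .$$
*The lower bound is witnessed by games in which it holds for every pair of Nash equilibria.*

Halving the temperature thus preserves at least a third of the welfare, whereas a small decrease can destroy almost all of it. The monotonicity observed by Acharya et al. does not extend to all populations. The proof is in Appendices A.3 and A.4.

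**Remark 5.2.** The examples in Theorems 4.2 and 5.1 can be made to have strictly positive, spanning users of norm one, as in Acharya et al. First spread each user's missing weight evenly over many new features. Then replicate the users and perturb them slightly. Both steps change scores by uniformly small amounts, and replication only scales utilities. By continuity, weak limits of the new NEs, projected to the old features, are NEs of the original game. The welfare ratios therefore persist at every NE, up to an arbitrarily small error.

## 6 Conclusion

In engagement games with $n$ producers, the $n$-th power rule has the best worst-case welfare of any order-respecting rule against every catalog benchmark. Its exponent is also the largest one for which a power rule never loses to round-robin. Softmax has neither guarantee at any temperature.

**Limitations** Our comparisons are worst-case and do not contradict experiments on particular datasets. The improvement in price over greedy serving is $1/n$, so it is largest in small markets. We do not claim that the $n$-th power rule always has a pure NE, and its uniqueness is proved only among analytic proportional rules. The examples for Theorem 5.1 need many producers, many features and a very low temperature. We determine $C(\delta)$ only asymptotically.

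## References

- K. Acharya, V. Vangala, J. Wang, J. Ziani. Producers equilibria and dynamics in engagement-driven recommender systems. *TMLR*, 2025. arXiv:2401.16641.
- R. Ben Basat, M. Tennenholtz, O. Kurland. A game theoretic analysis of the adversarial retrieval setting. *JAIR* 60, 2017.
- O. Ben-Porat, M. Tennenholtz. A game-theoretic approach to recommendation systems with strategic content providers. 2018. arXiv:1806.00955.
- S. Dhingra, J. Morrow. Monopolistic competition and optimum product diversity under firm heterogeneity. *J. Political Economy* 127, 2019.
- I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. AMS* 3, 1952.
- J. Hron, K. Krauth, M. Jordan, N. Kilbertus, S. Dean. Modeling content creator incentives on algorithm-curated platforms. *ICLR*, 2023.
- N. Immorlica, M. Jagadeesan, B. Lucier. Clickbait vs. quality: How engagement-based optimization shapes the content landscape in online platforms. 2024. arXiv:2401.09804.
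- T. Roughgarden. Intrinsic robustness of the price of anarchy. *J. ACM* 62, 2015.
- S. Skaperdas. Contest success functions. *Economic Theory* 7, 1996.
- G. Tullock. Efficient rent seeking. In *Toward a Theory of the Rent-Seeking Society*, 1980.
- A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*, 2002.
- F. Yao, C. Li, D. Nekipelov, H. Wang, H. Xu. How bad is top-$K$ recommendation under competing content creators? 2023a. arXiv:2302.01971.
- F. Yao et al. Rethinking incentives in recommender systems: Are monotone rewards always beneficial? 2023b. arXiv:2306.07893.
- F. Yao et al. Unveiling user satisfaction and creator productivity trade-offs in recommendation platforms. 2024. arXiv:2410.23683.

## A Omitted Proofs

### A.1 Proof of Theorem 4.1

**Power rules** We have $F_m(y)=m\phi(y/m)$ for $m>0$, and $F_0(y)=y$. Writing $p=t^r/(t^r+n-1)$,
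$$\phi'=p+rp(1-p),\qquad1-\phi'=(1-p)(1-rp).$$
The derivative of $\phi'$ with respect to $p$ is $1+r-2rp$. So $\phi'$ is nondecreasing while $p\le\max(\frac12,\frac1r)$, and $\phi'>1$ exactly when $rp>1$.

Let $t^*$ attain the maximum in the statement, and put $\lambda=\phi'(t^*)$. The function $t-\phi(t)$ increases while $rp<1$ and decreases afterwards. Hence $0<\lambda\le1$, and either $\lambda=1$ or $\phi(t^*)=q/n$.

We have $\phi'\le\lambda$ to the left of $t^*$ and $\phi'\ge\lambda$ to the right. So the tangent at $t^*$ lies below $\phi$ everywhere, which gives
$$F_m(y)\ge\lambda y-\big(\lambda t^*-\phi(t^*)\big)m .$$
This also holds at $m=0$, because $\lambda\le1$. Taking $y=0$ shows that $\lambda t^*-\phi(t^*)\ge0$. By (1) and Claim 3.2,
$$P_q\le t^*+\frac{q/n-\phi(t^*)}\lambda=t^*+\frac qn-\phi(t^*).$$

For the lower bound, apply Claim 3.3 with $a$ small, $y=t^*a$, $G=F_a$ and $\theta=1$. The function $G$ is convex on the required interval because $p\le\max(\frac1n,\frac1r)$ there. For $r=1$, the point $t^*$ solves $\phi(t)=q/n$, which gives the closed form.

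**Greedy rule** Let $m_k$ be user $k$'s highest score, so that $\mathbb E\sum_km_k=W$. A deviator with score $y$ earns at least $y-m_k$ from her. Sum the equilibrium conditions over the $n$ producers and the $q$ catalog items, keeping each user's best item. This gives $n(\mathrm{OPT}_q-W)\le qW$.

For the lower bound, $F_a$ vanishes on $[0,a)$ and equals $a/n$ at $a$, so it is convex on $[0,a]$. Apply Claim 3.3 with $G=F_a$, $\theta=1$, $a=\frac12$ and $y\uparrow a$.

**Softmax rule** We show that $y-nF_m(y)\le\ell_n(\tau)\,m$ for $y=y_k$ and $m=m_k$. If $y\ge m$, the left side is nonpositive.

If $y<m$, then $y$ is a coordinate of $c_k$ and some other coordinate is at least $m$. Hence $y+m\le1$, and $z=(m-y)/(m+y)$ satisfies $z\ge m-y$. Therefore
$$\frac{y-nF_m(y)}m=\frac{1-z}{1+z}\left(1-\frac n{1+(n-1)e^{(m-y)/\tau}}\right)\le\ell_n(\tau).$$
By (1) and Claim 3.2, $P_q\le q+\ell_n(\tau)$.

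For the lower bound, let $z\in(0,1)$ attain $\ell_n(\tau)$, and take $a=(1+z)/2$ and $y=(1-z)/2$. Against fixed opponents, a producer with score $x$ and serving probability $p$ has
$$\frac{d}{dx}(xp)=p+\frac x\tau\,p(1-p).\tag{3}$$
This is strictly increasing in $x$ while $p\le\frac12$, so $F_a$ is convex on $[0,a]$. Apply Claim 3.3 with $G=F_a$, and let $\theta\downarrow1/n$. ∎

### A.2 Proof of Theorem 4.2

For $q=1$, the constraint in Theorem 4.1(i) is $t\le1$, and the objective equals $1$ at $t=1$. This is the maximum exactly when $r\le n$. Together with the trivial case $r=0$, this proves (i). For $r>n$, we have $t^*<1$ and $P_1>1$.

In the examples below, utility strictly increases in the first coordinate of a producer's strategy. So in an NE every producer spends its whole budget, and we write $s_i=(1-t_i,t_i)$.

**Rules that are not powers** By (2) and analyticity, $\sigma$ is not constant on $(0,\frac12)$. Choose $a,a'$ in this interval and $\lambda$ with $1<\lambda<\sigma(a)/\sigma(a')$. Take two users, $(a,a-\varepsilon)$ and $(a',a'+\lambda\varepsilon)$. Uniformly in $t_1,\dots,t_n$, as $\varepsilon\to0$,
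$$\frac{\partial u_i}{\partial t_i}=\varepsilon\big(\lambda\sigma(a')-\sigma(a)+o(1)\big)<0 .$$
For small $\varepsilon$, the unique NE therefore has all $t_i=0$. Its welfare is $a+a'$, while $\mathrm{OPT}_1=a+a'+(\lambda-1)\varepsilon$.

**Softmax, and powers with $r>n$** Take the lower-bound populations of Appendix A.1 with $q=1$. They consist of one user $(a,y)$ with $0<y<a$, and $N$ users $(0,b/N)$. Decrease $b$ slightly, so that $\theta b<a/n-F_a(y)$. It remains to show that every NE has all $t_i=0$.

Let $T$ be the largest point in any producer's support, and suppose $T>0$. Put $x=a-T(a-y)$, $X=w(x)$ and $A=w(a)$. Consider a producer who switches from $T$ to $0$. It loses at most $\theta bT$ from the $N$ small users. From the first user it gains
$$\Delta(Z)=\frac{aA}{A+Z}-\frac{xX}{X+Z},$$
where the opponents' total weight $Z$ lies in $[(n-1)X,(n-1)A]$.

The derivative $\Delta'(Z)$ has the sign of $xX\big(\frac{A+Z}{X+Z}\big)^2-aA$, which is nonincreasing in $Z$. So $\Delta$ is minimized at an endpoint. Its values at the left and right endpoints are
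$$\frac{a-x}n+\frac{n-1}n\cdot\frac{a(A-X)}{A+(n-1)X}\qquad\text{and}\qquad\frac{a-x}n+\frac{n-1}n\cdot\frac{x(A-X)}{X+(n-1)A}.$$
The second is smaller, and it equals $a/n-F_a(x)$. By convexity of $F_a$ on $[0,a]$, it is at least $T(a/n-F_a(y))>\theta bT$. Thus $T$ is not a best response, contradicting Remark 2.1. This proves (ii) and (iii). ∎

### A.3 Proof of Theorem 5.1: upper bounds

Scaling all users and both temperatures by a common factor only scales utilities. We may therefore take the inverse temperatures to be $1$ (hot) and $\beta=1+\delta$ (cold), and drop the bound on user norms.

Draw the cold and hot profiles independently. Fix a user, with cold scores $x$ and hot scores $y$. Let $Z_x(\gamma)=\sum_je^{\gamma x_j}$ and $g_x=(\ln Z_x)'$, and define $Z_y,g_y$ likewise. The functions $g_x,g_y$ are nondecreasing. The user's cold and hot utilities are $a=g_x(\beta)$ and $b=g_y(1)$.

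**The bound $2+1/\delta$** Define $m$ and $F_m$ from the cold game. If $y_j>(1+1/\delta)m$, then $\beta(m-y_j)<-y_j$. The hot serving probability of $j$ is then at most
$$\frac1{1+(n-1)e^{-y_j}}\le\frac1{1+(n-1)e^{\beta(m-y_j)}} .$$
Hence $b\le(1+1/\delta)m+\sum_jF_m(y_j)$. Summing over users and applying Claim 3.2 gives $W_{\rm hot}\le(2+1/\delta)W_{\rm cold}$.

**The asymptotic bound** This bound uses both equilibrium conditions. Define
$$D=\sum_j\frac{y_je^{\beta y_j}}{e^{\beta y_j}+Z_x(\beta)},\qquad D'=\sum_j\frac{x_je^{x_j}}{e^{x_j}+Z_y(1)} .$$
In either game, each producer can deviate to its strategy from the other game. Summed over users, $D$ therefore has expectation at most $W_{\rm cold}$, and $D'$ has expectation at most $W_{\rm hot}$.

Fix $\varepsilon\in(0,\frac15)$ and let $R=1/\big((1-5\varepsilon)e\delta\ln(1/\delta)\big)$. We show that, for all small $\delta$,
$$2b\le\frac2\varepsilon\,a+RD+D'.\tag{4}$$
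This gives $W_{\rm hot}\le(R+2/\varepsilon)W_{\rm cold}$, which suffices because $\varepsilon$ is arbitrary. All $o(1)$ terms below are uniform in $n$, $x$ and $y$.

If $a\ge\varepsilon b$, then (4) holds. So assume $a<\varepsilon b$, and put
$$L=\ln\frac{Z_x(1)}{Z_y(1)},\qquad Q=e^{L-\delta(1-\varepsilon)b}.$$
Monotonicity of $g_x$ and $g_y$ gives $Z_x(\beta)/Z_y(\beta)\le e^{L+\delta a-\delta b}\le Q$. Hence
$$D\ge\frac{g_y(\beta)Z_y(\beta)}{Z_y(\beta)+Z_x(\beta)}\ge\frac b{1+Q}.$$
If $1+Q\le R/2$, then (4) holds again. Otherwise $e^L\ge Q>R/2-1$, so
$$L\ge(1-o(1))\ln(1/\delta),\qquad D\ge(1-o(1))\,b/Q .$$

To bound $D'$, give index $j$ probability $e^{x_j}/Z_x(1)$. The mean of $x_j$ is $g_x(1)\le a<\varepsilon b$, so indices with $x_j>b/2$ have total probability at most $2\varepsilon$. Since $Z_x(1)\ge ne^L$, indices with $x_j<(1-\varepsilon)L$ have total probability at most $e^{-\varepsilon L}=o(1)$.

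Every remaining index satisfies $Z_y(1)\ge e^b\ge e^{2x_j}$, and so $e^{x_j}\le e^{-(1-\varepsilon)L}Z_y(1)$. Keeping only these indices,
$$D'\ge(1-o(1))(1-2\varepsilon)(1-\varepsilon)Le^L .$$
We multiply the two bounds and use $e^L/Q=e^{\delta(1-\varepsilon)b}\ge e\delta(1-\varepsilon)b$. For small $\delta$,
$$DD'\ge(1-o(1))(1-4\varepsilon)\,e\delta\ln(1/\delta)\,b^2\ge b^2/R .$$
By AM–GM, $RD+D'\ge2b$, which proves (4). ∎

### A.4 Proof of Theorem 5.1: lower bound

We keep the scaling of Appendix A.3 and write $\gamma\in\{1,\beta\}$ for the inverse temperature. For small $\delta$, set
$$b=\frac1\delta,\qquad a=\ln b,\qquad J=\Big\lceil\frac{e^b}a\Big\rceil-1,\qquad\kappa_\gamma=\frac{b\,e^{\gamma(b-a)}}{Ja}.$$
Then $\kappa_1>1$. As $\delta\to0$, we have $\kappa_1\to1$ and $\kappa_\beta=\kappa_1e^{1-\delta a}\to e$.

Let $S$ be the least integer greater than $(\kappa_\beta-1)a$. Let $v$ be a large integer, chosen after $\delta$, and put $M=\lceil e^{(1+\delta/2)v}\rceil$. As $v\to\infty$, both $e^v/M$ and $Me^{-\beta v}$ tend to zero.

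**The population** There are $J$ *niche* features and $M$ *mainstream* features. User types have rational masses, which we realize by replication.

- For each niche $j$, a mass $1/J$ of *ordinary users* has weight $b$ on $j$, weight $a$ on every mainstream feature, and weight zero elsewhere.
- For each mainstream feature $h$, a mass $S/(Mv)$ of *fans* has preference vector $ve_h$.

**Passing to many producers** Fix this population and let $n\to\infty$. For large $n$, all serving probabilities are at most $\frac12$. The users span the feature space, so by (3) each utility is strictly convex in the producer's own strategy. Every NE is then supported on basis vectors. This convexity argument is due to Acharya et al.

Take any sequence of NEs, and pass to a subsequence along which the average mixed strategy converges to a distribution $z$ on features. By independence, the empirical distribution of features converges to $z$ in probability. Uniformly over producers, $n$ times the expected utility of feature $f$ converges to
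$$\pi_f=\sum_k\mu_k\frac{c_k(f)\,e^{\gamma c_k(f)}}{\sum_{f'}z_{f'}e^{\gamma c_k(f')}},$$
where $\mu_k$ is the mass of type $k$. Thus $z$ is supported on maximizers of $\pi_f$, and welfare converges to $\sum_fz_f\pi_f$.

Let $X$ be the total mass that $z$ puts on mainstream features. For a niche $j$,
$$\pi_j=\frac{be^{\gamma b}}{JZ_j},\qquad Z_j=Xe^{\gamma a}+1-X+z_j(e^{\gamma b}-1).$$
A niche with more mass than another would have strictly smaller payoff. So all niches have equal mass, and the $Z_j$ share a value $Z$.

Put $B=ae^{\gamma a}/Z$. Each niche pays $\kappa_\gamma B$. Mainstream feature $h$ pays $B+\psi_h$, where
$$\psi_h=\frac SM\cdot\frac{e^{\gamma v}}{z_he^{\gamma v}+1-z_h}.$$

**The hot game** Here $\psi_h\le Se^v/M$ and $B\ge ae^{a-b}$. For large $v$, this gives $\psi_h<(\kappa_1-1)B$ for every $h$, so $X=0$. The limiting welfare is
$$\frac{be^b}{e^b+J-1}\ge\frac b{1+1/a}.$$

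**The cold game** Some mainstream feature $h$ has $z_h\le X/M$. Since $Ze^{-\beta a}\ge\max(X,e^{-\beta a})$,
$$\psi_h\ge\frac S{X+Me^{-\beta v}}\ge\frac{S}{a\,(1+Me^{\beta(a-v)})}\,B .$$
For large $v$, this exceeds $(\kappa_\beta-1)B$, so $X=1$. Ordinary users contribute $a$ to welfare and fans contribute at most $S$. The limiting welfare is at most $a+S\le\kappa_\beta a+1$.

These bounds hold for every subsequential limit. For large $n$, every pair of NEs therefore satisfies
$$\frac{W_{\rm hot}}{W_{\rm cold}}\ge\frac{(1-\delta)\,b}{(1+1/a)(\kappa_\beta a+1)}=\frac{1-o(1)}{e\,\delta\ln(1/\delta)}.\qquad∎$$
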